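\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{\textbf{Uncomputable Equilibrium Bounds in Competing Mechanism Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that equilibrium allocations of competing mechanism games have no general finite characterization, in terms of incentive compatible direct mechanisms or of any other polynomial conditions on the primitives, when mechanisms may assign lotteries and agents' utility functions need not be separable across principals. With two principals, two or more agents, and certain fixed finite sets of types and actions, no algorithm can tell whether the greatest lower bound of a principal's equilibrium utility is $0$ or $1$. This holds for perfect Bayesian equilibrium (PBE), robust PBE and strongly robust PBE, and for every class of continuous mechanisms that contains the finite standard ones. The utility functions used for this result are special. However, for every $N$ and $\varepsilon>0$ there is an open set of utility functions on which limiting a principal to $N$ messages per agent lowers the utility he can guarantee from above $1-\varepsilon$ to below $\varepsilon$.
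\end{abstract}

\section{Introduction}

With one principal and finitely many types and actions, the Revelation Principle turns mechanism design into a linear program. With several principals it does not, because an agent's preferences over one principal's actions depend on what the others offer her. Epstein and Peters (1999) recover a Revelation Principle by letting agents report this market information, at the cost of an infinite hierarchy of messages.

Much of the later literature looks for a description of equilibrium that avoids this hierarchy. Yamashita (2010) shows that with three or more agents, the equilibrium allocations are the incentive compatible ones that give each principal at least a min-max-min value. That value is an optimum over all mechanisms allowed in the game, so it is not expressed in primitives (see Szentes (2010) and Peters (2014)). Han (2023) obtains a description in primitives when agents' utility functions are additively separable across principals. For his notion of robust perfect Bayesian equilibrium (PBE), each principal's bound is his minmax value over Bayesian incentive compatible (BIC) direct mechanisms.

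\subsection{Motivation}

Han's theorem suggests that the right class of mechanisms and the right notion of equilibrium might give such a description in general. He also points out that for strongly robust PBE, in which a deviator may count on his favorite continuation equilibrium, neither the set of allocations nor the greatest lower bound of a principal's utility has been identified.

This paper asks whether a general description exists for any of the three notions. It need not be simple. It could nest many minima and maxima over direct mechanisms with large finite message sets, or it could be just an algorithm. I show that none exists.

\subsection{Main Results}

There are two principals, and mechanisms assign lotteries over finitely many actions. The game may allow any class of continuous mechanisms that includes all finite standard ones. In particular, principals may or may not be able to send messages to themselves as in Han (2023).

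Take any computer program that prints rational numbers in $[0,1]$, and let $\alpha$ be the supremum of its output. From the program I construct an environment with rational data in which only one agent has private information, and she has eight types. With two or more agents, principal 1's lowest PBE utility and his lowest robust PBE utility both equal $\alpha$. For PBE this is also true with a single agent, provided that closed menus of lotteries are allowed (Theorem \ref{thm:pbe}). After a change in the principals' utility functions, the greatest lower bound of principal 2's strongly robust PBE utility is $1-\alpha$, for any number of agents (Theorem \ref{thm:sr}). The sets of types and actions do not depend on the program.

It follows that these bounds cannot be computed, even with an error of less than $1/2$, and that no finite system of polynomial conditions describes the equilibrium allocations (Corollary \ref{cor}). The construction reaches every number that could occur. In two-principal environments with rational data, the utilities that a principal can guarantee with finite standard mechanisms are exactly the finite suprema of computable sequences of rationals (Proposition \ref{prop:exact}).

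These environments contain exact indifferences, and in each of them one principal has constant utility. The need for large mechanisms does not depend on such features. For every $N$ and $\varepsilon$, there is an open set of utility functions, on the same types and actions, where principal 1 can guarantee more than $1-\varepsilon$ but cannot guarantee $\varepsilon$ with $N$ messages per agent (Theorem \ref{thm:open}).

The key idea is as follows. Principal 1 wants to learn the agent's type. Principal 2 can prevent this if he has a menu under which all types have the same indirect utility over principal 1's actions. I say that such a menu \emph{masks} the type. In my environments, a masking menu comes from a subset of a cube that is invariant under two affine maps. If some sequence of these maps drives every point out of the cube, principal 1 can instead screen the agent, whatever his rival offers. He does so with a finite menu, most of whose items go unused against any given offer. Which case obtains depends on whether a computation halts.

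\subsection{Related literature}

The closest papers are Yamashita (2010) and Han (2023). My results do not conflict with theirs. The first does not claim that its bound can be calculated, and the second assumes separability. Peters and Troncoso-Valverde (2013) obtain a characterization in primitives for a different game, in which all players commit and communicate with one another. Attar, Campioni, Mariotti and Piaser (2021) show that folk theorems can fail when agents take actions of their own. Attar, Campioni, Mariotti and Pavan (2025) show that private disclosures by principals change the equilibrium set, and they identify a canonical game with such disclosures. Section \ref{sec:discussion} shows that the result for PBE survives finite private disclosures.

For common agency, Peters (2001) and Martimort and Stole (2002) reduce mechanisms to menus, and Pavan and Calzolari (2010) develop extended direct mechanisms. Feng (2026) decomposes menu games into screening problems. Under a non-indifference condition, his method recovers all equilibria except those that rely on unused menu items. The importance of such items is well known (e.g., Attar, Mariotti and Salani\'{e} (2011)). Whitmeyer (2026) shows that with one principal, direct mechanisms suffice in all environments only if he expects his favorite equilibrium. To my knowledge, no earlier result rules out all finite descriptions of equilibrium with competing principals.

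The proofs borrow several ideas. Masking is an endogenous version of the indistinguishability of types in Abreu and Matsushima (1992). Encoding Diophantine equations in products of matrices is a standard technique (Salomaa and Soittola (1978)), and Lemma \ref{lem:maps} is in the spirit of the undecidability theorem of Blondel and Tsitsiklis (2000). The function $h$ in Proposition \ref{prop:screen} is modeled on the norms of Rota and Strang (1960). The new step is the pair of Propositions \ref{prop:mask} and \ref{prop:screen}, which turns the existence of an invariant set into a utility gap of fixed size against arbitrary mechanisms.

Sections \ref{sec:model} and \ref{sec:notion} give the model and the notions of equilibrium. Section \ref{sec:construction} builds the environments. Section \ref{sec:main} derives the equilibrium bounds, and Section \ref{sec:open} treats bounded message sets. Section \ref{sec:discussion} discusses extensions and limits.

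\section{Competing Mechanisms\label{sec:model}}

There are two principals, $j=1,2$, and $I\geq1$ agents. Agent $i$'s type lies in a finite set $X_i$, and the type profile $x$ is drawn from a common prior with full support. Principal $j$ has a finite action set $A_j$. For $a\in A_1\times A_2$, the von Neumann--Morgenstern utilities are $u_i(a,x)$ for agent $i$ and $v_j(a,x)$ for principal $j$. These data form an \emph{environment}. It is \emph{rational} if the prior and the utilities take rational values. An \emph{allocation} maps type profiles into $\Delta(A_1\times A_2)$.

A \emph{mechanism} for principal $j$ is a continuous map
\[
\gamma_j:M_{0j}\times M_{1j}\times\cdots\times M_{Ij}\rightarrow\Delta(A_j),
\]
where the message sets are nonempty compact metric spaces. Agent $i$ chooses from $M_{ij}$, and principal $j$ himself chooses from $M_{0j}$. The mechanism is \emph{standard} if $M_{0j}$ is a singleton, and \emph{finite} if all message sets are finite. A \emph{menu} is a standard mechanism in which agent 1 alone picks a lottery from a closed subset of $\Delta(A_j)$.

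Let $\Gamma_j$ be the set of mechanisms available to principal $j$. I call $\Gamma=\Gamma_1\times\Gamma_2$ \emph{admissible} if each $\Gamma_j$ contains all finite standard mechanisms.

The timing follows Han (2023). Principals choose mechanisms simultaneously. Agents see both mechanisms, while a principal sees only his own. All messages are then sent simultaneously, and the two resulting lotteries are drawn independently.

\section{Notions of Equilibrium\label{sec:notion}}

Given $\gamma=(\gamma_1,\gamma_2)$, a profile $c$ of communication strategies consists of a distribution $c_{0j}\in\Delta(M_{0j})$ for each principal and a map $c_i:X_i\rightarrow\Delta(M_{i1}\times M_{i2})$ for each agent.\footnote{Han (2023) allows measurable mechanisms and lets an agent randomize separately for each principal. I use continuity and joint randomization so that continuation equilibria exist without separability.} Let $V_j(\gamma,c)$ be principal $j$'s expected utility. The profile $c$ is a \emph{continuation equilibrium} if every player best responds.

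Fix $\gamma^*$ and a continuation equilibrium $c^*$ at $\gamma^*$. For $\gamma_j\in\Gamma_j$, let $\mathcal{C}_j(\gamma_j)$ be the set of profiles at $(\gamma_j,\gamma_{-j}^*)$ in which the other principal keeps his strategy from $c^*$, while principal $j$ and all agents best respond. This set is nonempty, because a game with finitely many players, compact metric strategy sets and continuous utilities has a mixed equilibrium (Glicksberg (1952)). A profile $c\in\mathcal{C}_j(\gamma_j)$ is \emph{unprofitable} if $V_j((\gamma_j,\gamma_{-j}^*),c)\leq V_j(\gamma^*,c^*)$.

\begin{definition}
The pair $(\gamma^*,c^*)$ is
\begin{enumerate}
\item[(i)] a \emph{PBE} if, for all $j$ and $\gamma_j\in\Gamma_j$, some $c\in\mathcal{C}_j(\gamma_j)$ is unprofitable;
\item[(ii)] a \emph{robust PBE} if, for all $j$ and $\gamma_j\in\Gamma_j$, there is $c\in\mathcal{C}_j(\gamma_j)$, equal to $c^*$ when $\gamma_j=\gamma_j^*$, with the following property: every $c'\in\mathcal{C}_j(\gamma_j)$ in which each type of each agent sends the other principal the same distribution of messages as in $c$ is unprofitable;
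\item[(iii)] a \emph{strongly robust PBE} if, for all $j$ and $\gamma_j\in\Gamma_j$, every $c\in\mathcal{C}_j(\gamma_j)$ is unprofitable.
\end{enumerate}
\end{definition}

Notion (ii) is due to Han (2023), and notion (iii) to Epstein and Peters (1999) and Han (2007).

Suppose that principal $k$ offers a finite standard mechanism $\gamma_k$. A \emph{direct reply} for $j\neq k$ is a standard mechanism with $M_{ij}=X_i\times M_{ik}$ for all $i$. The next lemma is the usual revelation argument (Myerson (1982)).

\begin{lemma}
\label{lem:reply}Let $\gamma_k$ be finite and standard, let $\gamma_j$ be any mechanism, and let all agents best respond in $c$. Then some direct reply to $\gamma_k$ has a continuation equilibrium that induces the same allocation as $c$.
\end{lemma}

\begin{proof}
When agent $i$ reports $(x_i,m_{ik})$, the direct reply draws $m_{ij}$ from $c_i(x_i)$ conditional on $m_{ik}$, or picks a fixed message if $m_{ik}$ has probability zero. It draws $m_{0j}$ from $c_{0j}$. It makes these draws independently and applies $\gamma_j$. Let each agent choose $m_{ik}$ as in $c$ and report truthfully. The allocation is unchanged. Any deviation by an agent has the same effect as a mixed deviation from $c$, so it does not benefit her.
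\end{proof}

For a finite standard $\gamma_1$, let $G(\gamma_1)$ be the infimum of $V_1$ over all $\gamma_2$ and all profiles in which the agents best respond. By Lemma \ref{lem:reply}, it is a minimum over the compact set of direct replies paired with their continuation equilibria. Define
\begin{equation}
\underline{V}^N=\sup_{\gamma_1}G(\gamma_1),\qquad \underline{V}=\sup_N\underline{V}^N,  \label{guarantee}
\end{equation}
where $\gamma_1$ ranges over standard mechanisms with at most $N$ messages per agent. I call $\underline{V}$ principal 1's \emph{guarantee}. It is the counterpart of Yamashita's bound, written in max-min-min form. It does not depend on $v_2$. If $\Gamma$ is admissible, every PBE gives principal 1 at least $\underline{V}$.

\subsection{Finite characterizations}

A \emph{formula} is built from finitely many polynomial inequalities with rational coefficients, using logical connectives and quantifiers over real variables. A set is \emph{definable} if a formula describes it. Tarski (1951) gives an algorithm that converts any formula into an equivalent one without quantifiers. Hence the truth of a formula without free variables is decidable. Moreover, the infimum and supremum of a nonempty bounded definable subset of $\mathbb{R}$ are algebraic numbers, and they can be computed to any precision.

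\begin{definition}
In a rational environment, a set of allocations has a \emph{finite characterization} if it is definable.
\end{definition}

This is a weak requirement. The formula may differ across environments, and it may nest any number of minima and maxima over BIC direct mechanisms, or over mechanisms of bounded size and their equilibria. With finite types and actions, Han's characterization has this form.

\section{Masking and screening\label{sec:construction}}

Number all computer programs by $\nu\in\mathbb{N}=\{0,1,\ldots\}$. Let $\alpha_\nu$ be the supremum of the rationals in $[0,1]$ that program $\nu$ ever prints, with $\alpha_\nu=0$ if there are none. A real number is \emph{left-c.e.} if it is the supremum of a computably enumerable set of rationals, and \emph{right-c.e.} if its negative is left-c.e. Thus the numbers $\alpha_\nu$ are the left-c.e. numbers in $[0,1]$.

\subsection{Two affine maps}

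For a finite word $\omega$ in the letters $1$ and $2$, let $|\omega|$ be its length and let $T_\omega$ be the corresponding composition of two maps $T_1$ and $T_2$. The empty word gives the identity.

\begin{lemma}
\label{lem:maps}There are an integer $d$ and an algorithm that, given $\nu$, produces rational affine maps $T_1,T_2:\mathbb{R}^d\rightarrow\mathbb{R}^d$ that preserve the first coordinate and have the following properties.
\begin{enumerate}
\item[(a)] There is a nonempty compact set $O\subset\{z\in[0,1]^d:z_1=\alpha_\nu\}$ with $T_1O\subset O$ and $T_2O\subset O$.
\item[(b)] For every $\beta<\alpha_\nu$, there is a word $\omega^*$ such that $(T_{\omega^*}z)_d<0$ whenever $z_1\leq\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem, every computably enumerable set of tuples of natural numbers is a projection of the set of natural zeros of an integer polynomial (Matiyasevich (1970), Davis (1973)). So there is one integer polynomial $D(\nu,n)$, with $n=(n_1,\ldots,n_k)$, such that $n_1/(n_2+1)$ lies in $[0,1]$ and is printed by $\nu$ if and only if $D(\nu,n)=0$ for some $n_3,\ldots,n_k\in\mathbb{N}$. For $\theta\in\mathbb{R}$ and $n\in\mathbb{N}^k$, let
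\[
P(\theta,n)=(n_2+1)\theta-n_1+n_1D(\nu,n)^2 .
\]
Then $P(\alpha_\nu,n)\geq0$ for all $n$, as one sees by separating the cases $D=0$ and $D^2\geq1$. If $\beta<\alpha_\nu$, there is $n^*$ with $P(\theta,n^*)<0$ for all $\theta\leq\beta$. Take $n^*=0$ if $\beta<0$, and otherwise take a zero of $D(\nu,\cdot)$ with $n_1^*/(n_2^*+1)>\beta$.

Let $K$ bound the degree of $P$ in each $n_i$, for all $\nu$. Let $\mathcal{F}$ consist of the constant function $1$ and the functions $f_m(s)=\binom{s}{m}2^{-s}$ on $\mathbb{N}$, for $0\leq m\leq K$. These functions are linearly independent and take values in $[0,1]$. With $f_{-1}=0$, they satisfy $f_m(s+1)=(f_m(s)+f_{m-1}(s))/2$. Therefore the products
\[
\theta^{e}g_1(n_1)\cdots g_k(n_k),\qquad e\in\{0,1\},\quad g_1,\ldots,g_k\in\mathcal{F},
\]
are linearly independent, and their span is closed under the substitutions
\[
\tau_1n=(n_1+1,n_2,\ldots,n_k),\qquad\tau_2n=(0,n_1,\ldots,n_{k-1}).
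\]
The span also contains $2^{-(n_1+\cdots+n_k)}P(\theta,n)$.

List the nonconstant products in a vector $\psi(\theta,n)\in\mathbb{R}^{d-1}$, starting with $\theta$. The number $d$ does not depend on $\nu$. One can compute rational affine maps $\hat T_1,\hat T_2$, a rational affine function $w$ and a rational $\kappa>0$ such that
\[
\hat T_i\psi(\theta,n)=\psi(\theta,\tau_in),\qquad w(\psi(\theta,n))=\kappa\,2^{-(n_1+\cdots+n_k)}P(\theta,n),
\]
with $\kappa$ small enough that $w\leq1$ on $[0,1]^{d-1}$. Write $z=(\hat z,z_d)$ and set
\[
T_iz=(\hat T_i\hat z,\,w(\hat T_i\hat z)),\qquad\phi=(\psi,\,w\circ\psi).
\]
Then $T_i\phi(\theta,n)=\phi(\theta,\tau_in)$. The identities $(T_iz)_1=z_1$ and $T_2^kz=\phi(z_1,0)$ hold when $\hat z$ is a value of $\psi$. Both sides of each are affine functions of $\hat z$, and the values of $\psi$ affinely span $\mathbb{R}^{d-1}$ by linear independence. So the identities hold for all $z$.

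For (a), let $O$ be the closure of $\{\phi(\alpha_\nu,n):n\in\mathbb{N}^k\}$. For (b), note that every $n$ can be reached from $0$ by applying $\tau_1$ and $\tau_2$. Hence $T_2^k$ followed by a suitable word maps every $z$ to $\phi(z_1,n^*)$, whose last coordinate is negative when $z_1\leq\beta$.
\end{proof}

\subsection{The environments}

Fix $\nu$ and write $\alpha=\alpha_\nu$. Agent 1's type $x$ is uniform on $X=\{1,\ldots,8\}$, and every other agent has a single type. Put $T_x=T_1$ for odd $x$ and $T_x=T_2$ for even $x$. The actions are
\begin{align*}
a_1&=(p,r)\in\{-1,1\}^{d+9}\times X,\\
a_2&=(\ell,\sigma,z,b)\in X\times X\times\{0,1\}^d\times\{0,1\}.
\end{align*}
I call $r$ principal 1's \emph{guess}, $\ell$ the \emph{label} and $\sigma$ the \emph{signature}. Type $x$ perceives $a_2$ as
\begin{equation}
(z^x,\sigma^x)=
\begin{cases}
(z,\sigma)&\text{if }\ell=x,\\
(T_xz,x)&\text{if }\ell\neq x.
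\end{cases}
\label{perceive}
\end{equation}
Let $y^x(a_2)=(1,z^x,\mathbf{e}_{\sigma^x})\in\mathbb{R}^{d+9}$, where $\mathbf{e}_1,\ldots,\mathbf{e}_8$ are the unit vectors of $\mathbb{R}^8$. For a lottery $q\in\Delta(A_2)$, let $y^x(q)$ be the expectation of $y^x$. Define
\[
W=8\cdot\mathbf{1}\{r=x\}-1,\qquad S=z_1+W .
\]
A correct guess is worth $7$ and a wrong one $-1$. If $r$ is independent of $x$, then $\mathbb{E}W=0$.

The agents' utilities are
\[
u_1=p\cdot y^x(a_2),\qquad u_2=bW,\qquad u_i=0\ \text{ for }i\geq3 .
\]
Only $u_1$ depends on $\nu$. Environment $E_\nu$ has $(v_1,v_2)=(S,0)$, and environment $E_\nu'$ has $(v_1,v_2)=(0,1-S)$. Both are rational and can be computed from $\nu$.

\subsection{Masking}

For $z\in[0,1]^d$, let $q(\ell,\sigma,z)$ be the lottery that has label $\ell$, signature $\sigma$ and $b=0$, and that draws a vertex of the cube with independent coordinates and mean $z$. With $O$ from Lemma \ref{lem:maps}, define the compact sets
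\[
L=\{q(\ell,\sigma,z):\ell,\sigma\in X,\ z\in O\},\qquad Y=\{(1,z,\mathbf{e}_\sigma):z\in O,\ \sigma\in X\}.
\]
Under (\ref{perceive}), the items of $L$ labeled $x$ give type $x$ all of $Y$. The other items give her points of $Y$, because $O$ is invariant. Thus
\begin{equation}
\{y^x(q):q\in L\}=Y\quad\text{for every }x.  \label{mask}
\end{equation}

\begin{proposition}
\label{prop:mask}Fix any $\gamma_1$, and fix the strategies with which principal 1 and agents $i\geq2$ send messages to it. There are a message $m^*\in M_{11}$ and lotteries $q_1,\ldots,q_8\in L$ with the following property. If principal 2's menu contains $q_1,\ldots,q_8$ and is contained in $L$, then it is optimal for each type $x$ to send $m^*$ and choose $q_x$. When she does so, $\mathbb{E}W=0$ and $\mathbb{E}S=\alpha$, whatever the other players send to principal 1.
\end{proposition}

\begin{proof}
Let $p(m)$ be the expectation of $p$ when agent 1 sends $m$. It is continuous in $m$. Let $m^*$ and $y^*=(1,z^*,\mathbf{e}_{\sigma^*})$ maximize $p(m)\cdot y$ over $M_{11}\times Y$, and put $q_x=q(x,\sigma^*,z^*)$. Then $y^x(q_x)=y^*$, so $(m^*,q_x)$ is optimal by (\ref{mask}). All types send the same message to principal 1, so $r$ is independent of $x$. Finally, $z_1$ has mean $\alpha$ under every lottery in $L$.
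\end{proof}

\subsection{Screening}

Principal 2 need not use lotteries like those in $L$. He can randomize over labels and so distort the maps $T_x$. The next proposition shows that nothing he does holds $\mathbb{E}S$ appreciably below $\alpha$.

\begin{proposition}
\label{prop:screen}For every $\varepsilon>0$, principal 1 has a finite menu $\gamma_1^\varepsilon$ such that $\mathbb{E}S\geq\alpha-\varepsilon$ for every $\gamma_2$ and every profile at $(\gamma_1^\varepsilon,\gamma_2)$ in which agent 1 best responds.
\end{proposition}

\begin{proof}
\emph{Step 1: a function that one of the maps increases.} Let $\beta=\alpha-\varepsilon/3$ and take $\omega^*$ from Lemma \ref{lem:maps}(b). For $|\omega|\leq|\omega^*|$ and $z\in\mathbb{R}^d$, define
\[
h_\omega(z)=-\mu\,2^{-|\omega|}(T_\omega z)_d,\qquad h(z)=\max_{|\omega|\leq|\omega^*|}h_\omega(z),
\]
where $\mu>0$ is small enough that
\begin{equation}
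|h_\omega(T_iz)-h_\omega(z)|\leq\tfrac13\quad\text{for all such }\omega,\ i\in\{1,2\},\ z\in[0,1]^d.  \label{small}
\end{equation}
Let $z\in[0,1]^d$ with $z_1\leq\beta$. Then $h(z)\geq h_{\omega^*}(z)>0$. The empty word does not attain $h(z)$, because $z_d\geq0$. So a word $\omega$ that attains it satisfies $T_\omega=T_{\omega'}\circ T_i$ for some $i$ and some $\omega'$ with $|\omega'|=|\omega|-1$. This gives $h(T_iz)\geq h_{\omega'}(T_iz)=2h(z)$. Hence
\begin{equation}
z\in[0,1]^d,\ z_1\leq\beta\quad\Longrightarrow\quad h(T_iz)>h(z)\ \text{ for some }i\in\{1,2\}.  \label{grow}
\end{equation}

\emph{Step 2: estimates for an arbitrary lottery.} For $q\in\Delta(A_2)$, let $\bar z$ and $\bar z^x$ be the means of $z$ and $z^x$. Let $\lambda_x$ be the probability that $\ell=x$, and let $\rho_s^x$ be the probability that $\sigma^x=s$. The vectors $\bar z$ and $\bar z^x$ have the same first coordinate, which I denote by $\theta(q)$. Since $h_\omega$ and $T_x$ are affine,
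\begin{align*}
h_\omega(\bar z^x)-h_\omega(\bar z)&=\mathbb{E}_q\left[\mathbf{1}\{\ell\neq x\}\,(h_\omega(T_xz)-h_\omega(z))\right],\\
h_\omega(\bar z^x)-h_\omega(T_x\bar z)&=\mathbb{E}_q\left[\mathbf{1}\{\ell=x\}\,(h_\omega(z)-h_\omega(T_xz))\right].
\end{align*}
Using (\ref{small}) and maximizing over $\omega$, I obtain
\begin{equation}
h(\bar z^x)\leq h(\bar z)+\tfrac13(1-\lambda_x),\qquad h(\bar z^x)\geq h(T_x\bar z)-\tfrac13\lambda_x.  \label{hbound}
\end{equation}
Also, (\ref{perceive}) implies that
\begin{equation}
\rho_s^x\leq\lambda_x\ \text{ for }s\neq x,\qquad\rho_x^x\geq1-\lambda_x.  \label{rbound}
\end{equation}

\emph{Step 3: the menu.} Let $H=1+\max_{x,q}|h(\bar z^x)|$. I describe each item by principal 1's guess and by the utility it gives type $x$ when she combines it with $q$.
\begin{itemize}
\item For each $|\omega|\leq|\omega^*|$ and $s\in X$ there is a \emph{claim} $(\omega,s)$. The guess is $r=s$, and the utility is $h_\omega(\bar z^x)+\rho_s^x-1$.
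\item There is one \emph{pass}. The guess is uniform on $X$, and the utility is $(3H/\varepsilon)(\theta(q)-\alpha+2\varepsilon/3)$.
\end{itemize}
Each of these utilities has the form $\bar p\cdot y^x(q)$ for a vector $\bar p$ that depends only on the item. After multiplication by a common positive constant, all these vectors lie in $[-1,1]^{d+9}$, so they are means of lotteries over $p$. This defines $\gamma_1^\varepsilon$. The constant does not affect the agent's choices, and I omit it.

Now fix $\gamma_2$ and the strategies of all players except agent 1. None of these players has private information. Her messages to principal 2 therefore induce a compact set of lotteries $q$ that does not depend on her type. Let $U_x$ be the highest utility of type $x$ over pairs consisting of an item and such a lottery. At any $q$, the best claim has utility in $[-H,H]$. Comparing it with the pass at the same $q$ shows that, for an optimal pair,
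\begin{equation}
\theta(q)\leq\beta\ \text{ if the item is a claim,}\qquad\theta(q)\geq\alpha-\varepsilon\ \text{ if it is the pass.}  \label{split}
\end{equation}

\emph{Step 4: the bound.} Call type $x$ a \emph{liar} if one of her optimal pairs contains a claim $(\omega,s)$ with $s\neq x$. Suppose first that there is no liar. Then every claim that is made yields $S\geq7$, and by (\ref{split}) every pass yields an expected $S$ of at least $\alpha-\varepsilon$. The result follows.

Otherwise, let $x$ be a liar whose utility is highest among liars, and let $q$ be the lottery in one of her optimal pairs with a false claim. By (\ref{hbound}) and (\ref{rbound}),
\begin{equation}
U_x\leq h(\bar z)-\tfrac23(1-\lambda_x).  \label{liar}
\end{equation}
Any type $x'$ can combine the same $q$ with her best true claim. Hence
\begin{equation}
U_{x'}\geq h(T_{x'}\bar z)-\tfrac43\lambda_{x'}.  \label{envy}
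\end{equation}
By (\ref{split}) and (\ref{grow}), $h(T_i\bar z)>h(\bar z)$ for some $i$. Four types have the parity of $i$. Since $\sum_{x'\neq x}\lambda_{x'}=1-\lambda_x$, at most one type $x'\neq x$ has $\lambda_{x'}>(1-\lambda_x)/2$. So at least two types $x'\neq x$ have both $T_{x'}=T_i$ and $\lambda_{x'}\leq(1-\lambda_x)/2$. For these two types, (\ref{liar}) and (\ref{envy}) give $U_{x'}>U_x$.

By the choice of $x$, they are not liars. They do not pass either, since a pair containing the pass gives all types the same utility, which is at most $U_x$. So they make true claims with probability one. Because $z_1\geq0$ and $W\geq-1$,
\[
\mathbb{E}S\geq\frac{2\cdot7-6}{8}=1\geq\alpha .
\]
This completes the proof.
\end{proof}

The signatures are what make the gap large. A type can display another type's signature only through her own label. Randomizing over labels therefore costs a liar more than it costs most of the types who might take her lottery.

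\section{Equilibrium bounds\label{sec:main}}

\begin{theorem}
\label{thm:pbe}Let $\Gamma$ be admissible. If $I\geq2$, then principal 1's lowest PBE utility and his lowest robust PBE utility in $E_\nu$ exist and equal $\alpha_\nu$. If $I=1$ and $\Gamma_2$ contains all menus, then his lowest PBE utility in $E_\nu$ exists and equals $\alpha_\nu$.
\end{theorem}

\begin{proof}
Principal 1 can deviate to $\gamma_1^\varepsilon$ for any $\varepsilon>0$. By Proposition \ref{prop:screen}, every PBE gives him at least $\alpha$. Since a robust PBE is a PBE, it remains to construct an equilibrium with utility $\alpha$. Principal 2 has constant utility, so only principal 1's deviations matter. Let principal 1 offer the constant mechanism that randomizes uniformly over $A_1$.

If $I=1$, let principal 2 offer the menu $L$. For every $\gamma_1$, including the equilibrium one, fix any message for principal 1. Proposition \ref{prop:mask} then gives a continuation equilibrium with $V_1=\alpha$.

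If $I\geq2$, let principal 2 offer the following finite standard mechanism. Agent 1 reports a type $x'$. Agent 2 announces $b\in\{0,1\}$ and a function $f:X\rightarrow X\times X\times\{0,1\}^d$. The action is $(f(x'),b)$.

Given any $\gamma_1$, fix the messages that principal 1 and agents $i\geq2$ send to it, and take $m^*$ and $q_1,\ldots,q_8$ from Proposition \ref{prop:mask}. Agent 2 announces $b=0$ and draws $f$ so that $(f(x),0)$ has distribution $q_x$ for each $x$. Agent 1 sends $m^*$ and reports her true type to principal 2. Call this profile $c$.

Agent 1 faces the menu $\{q_1,\ldots,q_8\}$, so she best responds. Principal 1 obtains $\alpha$ from each of his messages. Whatever agent 2 sends, $(r,b)$ is independent of $x$, so her expected utility is zero. Hence $c$ is a continuation equilibrium with $V_1=\alpha$.

To check robustness, let $c'\in\mathcal{C}_1(\gamma_1)$ have the same distributions of messages to principal 2 as $c$. Under $c'$, $\mathbb{E}z_1=\alpha$ and $b=0$, so agent 2 obtains zero. She would obtain $\mathbb{E}W$ by switching to $b=1$ and changing nothing else. Therefore $\mathbb{E}W\leq0$ and $V_1\leq\alpha$ under $c'$.
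\end{proof}

For strongly robust PBE the roles are reversed. The screening menu is offered on the path, and masking is the deviation.

\begin{theorem}
\label{thm:sr}Let $\Gamma$ be admissible and $I\geq1$. Then $E_\nu'$ has a strongly robust PBE, and the greatest lower bound of principal 2's strongly robust PBE utility is $1-\alpha_\nu$.
\end{theorem}

\begin{proof}
Fix a strongly robust PBE $(\gamma^*,c^*)$. Apply Proposition \ref{prop:mask} to $\gamma_1^*$, to $c_{01}^*$ and to arbitrary messages of agents $i\geq2$. Suppose that principal 2 offers the finite menu $\{q_1,\ldots,q_8\}$. Then $b=0$, so agents $i\geq2$ are indifferent among their messages. The profile in the proposition therefore belongs to $\mathcal{C}_2$ for this menu, and it gives principal 2 the utility $1-\alpha$. Hence $V_2(\gamma^*,c^*)\geq1-\alpha$.

Conversely, let $\gamma_1^*=\gamma_1^\varepsilon$. The direct replies to $\gamma_1^*$, paired with their continuation equilibria, form a nonempty compact set. Let $(\gamma_2^*,c^*)$ maximize $V_2$ on this set. By Lemma \ref{lem:reply}, principal 2 cannot obtain more in any continuation of any deviation. Principal 1 has constant utility. So $(\gamma^*,c^*)$ is a strongly robust PBE, and $V_2(\gamma^*,c^*)\leq1-\alpha+\varepsilon$ by Proposition \ref{prop:screen}.
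\end{proof}

With each Turing machine, associate the program that prints $1$ if the machine halts and prints nothing otherwise. I call it the machine's \emph{test program}. It has $\alpha_\nu=1$ in the first case and $\alpha_\nu=0$ in the second.

\begin{corollary}
\label{cor}Fix $I\geq2$, the types and actions of Section \ref{sec:construction}, an admissible $\Gamma$, and any one of the three notions of equilibrium.
\begin{enumerate}
\item[(i)] No algorithm computes, from a rational environment, the greatest lower bound of a given principal's equilibrium utility with an error of less than $1/2$. This is so even if the bound is known to be $0$ or $1$ and the principals' utilities lie in $[-8,8]$.
\item[(ii)] There is a rational environment whose set of equilibrium allocations has no finite characterization.
\end{enumerate}
For $I=1$, both statements hold for strongly robust PBE, and they hold for PBE if $\Gamma_2$ contains all menus.
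\end{corollary}

\begin{proof}
By Theorems \ref{thm:pbe} and \ref{thm:sr}, applying such an algorithm to $E_\nu$ or $E_\nu'$ for test programs $\nu$ would solve the halting problem. For (ii), choose $\nu$ with $\alpha_\nu=1/\pi$. Expected utility is a linear function of the allocation with rational coefficients. If the set of equilibrium allocations were definable, the greatest lower bound would be algebraic. But $1/\pi$ and $1-1/\pi$ are transcendental.
\end{proof}

The next result shows that the construction produces every possible value of the guarantee and, with finite standard mechanisms, of the strongly robust bound.

\begin{proposition}
\label{prop:exact}Fix $I\geq1$ and consider rational environments with two principals.
\begin{enumerate}
\item[(i)] A real number is the guarantee $\underline{V}$ in some such environment if and only if it is left-c.e.
\item[(ii)] Let $\Gamma$ consist of the finite standard mechanisms. A real number is the greatest lower bound of a principal's strongly robust PBE utility in some such environment if and only if it is right-c.e.
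\end{enumerate}
\end{proposition}

\begin{proof}
Propositions \ref{prop:mask} and \ref{prop:screen} give $\underline{V}=\alpha_\nu$ in $E_\nu$. Together with Theorem \ref{thm:sr}, this realizes all the stated numbers in $[0,1]$. Adding an integer to the principal's utility function realizes the others.

Conversely, being a continuation equilibrium of finite mechanisms of given size is a polynomial condition. By Lemma \ref{lem:reply}, $\underline{V}^N$ is thus the supremum of a definable set, and a formula for that set can be computed from $N$. So the rationals that lie below some $\underline{V}^N$ can be enumerated, and $\underline{V}$ is left-c.e.

Similarly, consider strongly robust PBEs whose equilibrium mechanisms have at most $N$ messages per agent. By Lemma \ref{lem:reply}, only deviations to direct replies need to be checked. So a principal's utilities in these equilibria form a definable set, again with a formula computable from $N$. The rationals that exceed some element of one of these sets can be enumerated, and the bound is their infimum.
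\end{proof}

\section{Bounded message sets\label{sec:open}}

One might still hope that for generic utility functions, some number of messages determined by the sets of types and actions would be approximately sufficient. This also fails. Fix $I\geq1$ and the types, prior and actions of Section \ref{sec:construction}. An environment is then a point in the Euclidean space of all players' utility functions, which I equip with the maximum norm.

\begin{theorem}
\label{thm:open}For every $N\geq1$ and $\varepsilon>0$, there is a nonempty open set of environments on which $|v_1-S|<\varepsilon$,
\[
\underline{V}^N<\varepsilon\qquad\text{and}\qquad\underline{V}>1-\varepsilon .
\]
\end{theorem}

\begin{proof}
I may assume that $\varepsilon$ is rational. Let $\mathcal{B}$ be the interior of the set of environments with $\underline{V}^N<\varepsilon$. That set is definable by Lemma \ref{lem:reply}, and hence so are $\mathcal{B}$ and its closure $\overline{\mathcal{B}}$. It is therefore decidable, given $\nu$, whether $E_\nu\in\overline{\mathcal{B}}$.

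I first show that $\alpha_\nu=0$ implies $E_\nu\in\overline{\mathcal{B}}$. For $\eta>0$, let $E_\nu^\eta$ be $E_\nu$ with $u_1$ replaced by $u_1-\eta W$, so that agent 1 slightly dislikes being identified. Choose $\delta>0$ with $3\delta/\eta+\delta<\varepsilon$, and let $F(p)=\max_{y\in Y}p\cdot y$. By (\ref{mask}) and compactness, there is a finite set $L'\subset L$ with
\[
F(p)-\delta\leq\max_{q\in L'}p\cdot y^x(q)\leq F(p)\quad\text{for all }x\text{ and }p\in[-1,1]^{d+9}.
\]

Take any environment within $\delta$ of $E_\nu^\eta$, any finite standard $\gamma_1$, and any continuation equilibrium when principal 2 offers $L'$. Let $p(m)$ be the mean of $p$ when agent 1 sends $m$ to principal 1, and let $F_x$ be the mean of $F(p(m))$ under type $x$'s strategy. Let $W_{xx'}$ be the mean of $W$ when type $x$ sends messages to principal 1 as type $x'$ does. Then $\sum_xW_{xx'}=0$ for each $x'$. Type $x$ can imitate $x'$ toward principal 1 and choose optimally from $L'$, so
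\[
F_x-\eta W_{xx}+\delta\ \geq\ F_{x'}-\eta W_{xx'}-2\delta .
\]
Averaging over $x$ and $x'$ gives $\mathbb{E}W\leq3\delta/\eta$. Since $\alpha_\nu=0$, every lottery in $L'$ has $z_1=0$. Hence $\underline{V}^N\leq3\delta/\eta+\delta<\varepsilon$. Thus $E_\nu^\eta\in\mathcal{B}$ for every $\eta>0$, and $E_\nu\in\overline{\mathcal{B}}$.

So $E_\nu\in\overline{\mathcal{B}}$ for the test program of every machine that does not halt. If this failed for every machine that halts, the halting problem would be decidable. Hence there is $\nu$ with $\alpha_\nu=1$ and $E_\nu\in\overline{\mathcal{B}}$.

For this $\nu$, Proposition \ref{prop:screen} gives a finite menu $\gamma_1$ with $G(\gamma_1)>1-\varepsilon$ in $E_\nu$. The number $G(\gamma_1)$ is lower semicontinuous in the environment. Indeed, along a convergent sequence of environments, the minimizing direct replies and continuation equilibria lie in a compact set, and each of their limit points is a direct reply with a continuation equilibrium in the limit environment. So $E_\nu$ has an open neighborhood on which $\underline{V}\geq G(\gamma_1)>1-\varepsilon$ and $|v_1-S|<\varepsilon$. Its intersection with $\mathcal{B}$ is open and nonempty.
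\end{proof}

On this open set, every standard mechanism of principal 1 with at most $N$ messages per agent can be held below $\varepsilon$. Yet every PBE of an admissible game gives him more than $1-\varepsilon$. Since $N$ is arbitrary and the numbers of types and actions are fixed, no function of those numbers bounds the messages he needs.

\section{Discussion\label{sec:discussion}}

\subsection{Money and approximate separability}

Suppose that each principal $j$ also chooses a payment $t_{ij}\in\{0,1\}$ to each agent and bears its cost. Let agent $i$'s utility be $\eta u_i+t_{i1}+t_{i2}$, where $\eta>0$. If $\Gamma_2$ contains all standard mechanisms, then Theorems \ref{thm:pbe} and \ref{thm:sr} remain true.

For screening, principal 1 uses $\gamma_1^\varepsilon$ and pays nothing. Every comparison in the proof of Proposition \ref{prop:screen} is made at a common lottery $q$, so principal 2's payments cancel.

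For masking, principal 2 offers $L$ and pays nothing. If agent 2 is present, he lets her choose $b$. Given $\gamma_1$, consider the game without types in which agent 1 chooses a message and a point $y\in Y$ and obtains $\eta\,p\cdot y+t_{11}$, while each other agent $i$ obtains $t_{i1}$. Principal 1 minimizes his payments, or keeps his strategy if he is not the deviator. This game has an equilibrium by Glicksberg's theorem. Let everyone follow it, with each type reaching $y$ through her own label and with $b=0$. The guess is independent of the type, even after a deviation by a player other than agent 1. Together with (\ref{mask}), this shows that the best responses carry over and that $\mathbb{E}S=\alpha$. Payments only lower a principal's utility, so the rest of both proofs is unchanged.

As $\eta\rightarrow0$, the agents' utility functions converge to separable ones. The separability in Han's theorem therefore cannot be weakened to approximate separability.

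\subsection{Mixed strategies and private disclosures}

The statements about PBE in Theorem \ref{thm:pbe} are unaffected if principals may randomize over mechanisms, because Proposition \ref{prop:screen} applies to each realized $\gamma_2$.

They also hold if all menus are available and mechanisms may send the agents private signals from finite sets before messages are chosen, in the manner of Attar, Campioni, Mariotti and Pavan (2025). Conditional on her signal, agent 1 faces a compact set of principal 2's lotteries that does not depend on her type. So the screening bound holds signal by signal. Against the menu $L$, the other agents are indifferent, and agent 1 can follow Proposition \ref{prop:mask} after each signal from principal 1. This holds him to $\alpha$.

\subsection{Limits of the results}

The construction uses lotteries, incomplete information and very large, though fixed, action sets. It says nothing about games restricted to deterministic mechanisms. Theorem \ref{thm:open} shows that bounded message sets fail on open sets of environments, but I do not show that the bounds are uncomputable for generic utility functions.

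The results leave room for characterizations under restrictions on preferences, such as Han's separability. They show that some restriction on the environment is needed: neither messages from a principal to himself nor either notion of robustness can replace it.

\end{document}
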